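# Self-normalized finite sample $L_\infty$ bounds for long least squares autoregressions under square-integrable martingale difference noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long autoregressions are fitted by least squares when little is known about the noise except that it is unpredictable. Classical bounds on the largest coefficient error require the order $p$ to be below $\sqrt N$, where $N$ is the number of samples. We prove a finite sample bound that reaches nearly linear orders. It covers stable autoregressions of fixed dimension whose transfer function and its inverse are bounded, driven by any martingale difference sequence of bounded variance. The bound is normalized by the realized noise. It applies when the noise energy is nondegenerate and is spread over polylogarithmically many stretches as long as the memory of the model. For a fixed causal and invertible ARMA model, with bounded fourth moments and noise energy of order $N$ in every direction, the largest coefficient error is $O_P(N^{-1/2}\log N)$ whenever $\log N\ll p\ll N/\log^{12}N$. Two examples show that fewer moments do not give this rate, and that the second term of the bound, of order $p/N$ for seasonal models, cannot be removed.

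## 1. Introduction

### 1.1 Related Work

Least squares autoregression is a basic tool in linear prediction, spectrum estimation and system identification. The order is often large, and the user needs to know how far each fitted coefficient may be from the true one.

Krikheli and Leshem [1] studied the $L_\infty$ error of least squares under sub-Gaussian martingale difference sequence (MDS) noise. For accuracy $r$ and failure probability $\varepsilon$, their sample size is of order $(r^{-2}+p)\log(p/\varepsilon)$. Their design is independent of the noise. This excludes autoregressions, which are a main reason for studying MDS noise [2]. They also suggested that a few moments could replace sub-Gaussianity, as is needed for ARCH noise [3].

Dependence between the design and the noise can be costly. With general predictable regressors, the error in one coordinate can grow by a factor $\sqrt p$ [4, 5]. Even a one-step linear feedback can cause a bias of order $p/N$ [6].

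For autoregressions, Berk [7] and Lewis and Reinsel [8] obtained normal limits for independent noise when $p^3/N\to0$. An, Chen and Hannan [9] and Hannan and Kavalieris [10] treated stationary MDS noise. The result closest to ours is in [10]: the largest coefficient error is almost surely $O(\sqrt{\log N/N})$ for $p=o(\sqrt{N/\log N})$. Gonçalves and Kilian [11] allowed conditional heteroskedasticity, under cumulant conditions and for orders below $N^{1/3}$. Jirak [12] derived simultaneous bands for orders up to a small power of $N$. Finite sample results such as [13] allow longer models under independent noise, but they bound the Euclidean error, which is of order $\sqrt{p/N}$.

For fixed order, the bias was computed in [14]. The slow convergence of sample autocorrelations under ARCH noise with infinite fourth moment was found in [15].

### 1.2 Contribution

We approximate each coefficient error by an explicit linear term and bound the remainder. The theorem assumes no independence, stationarity, mixing or tail condition on the noise. Two ratios computed along the noise path take their place.

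The theorem has two main consequences. For a fixed model with fast decaying coefficients and nondegenerate noise, four unconditional moments give the rate $N^{-1/2}$, up to a logarithm, for orders up to $o(N/\log^{12}N)$. For scalar sub-Gaussian noise, we obtain a sample size of the form in [1] with one additional term. To our knowledge, no earlier result gives the coordinatewise rate under MDS noise for $p$ above $\sqrt N$.

The proof expands the estimator into products of sample covariances. Grouping their terms by coincidences is the classical moment method (see [16] for Toeplitz matrices). We also use the self-normalized inequalities of [17, 18]. The new step is a pathwise bound on these products. It uses the martingale property only at times that occur once, and it gains a factor of about $\sqrt p$ from the fact that the lags in each product have a nonzero sum.

## 2. Problem formulation

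Consider the $d$-dimensional autoregression
$$y_t=\sum_{j\ge1}\phi_jy_{t-j}+v_t,\qquad t\in\mathbb Z .$$
We observe $y_{1-p},\dots,y_N$ and fit $p$ lags. Least squares treats the $d$ equations separately, so we consider the first one.

Let $\boldsymbol x,\boldsymbol v\in\mathbb R^N$ contain the first coordinates of $y_t$ and $v_t$, $1\le t\le N$. Let $A$ have rows $(y_{t-1}^T,\dots,y_{t-p}^T)$, and let $\theta_0\in\mathbb R^{dp}$ list the first rows of $\phi_1,\dots,\phi_p$. If the true order is at most $p$, then $\boldsymbol x=A\theta_0+\boldsymbol v$. The estimator is
$$\hat\theta=(A^TA)^{-1}A^T\boldsymbol x .$$
We seek a bound on $\|\hat\theta-\theta_0\|_\infty$ that fails with probability at most $\varepsilon$.

**Definition 2.1.**

1. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We take $N\ge4$, $0<\varepsilon<1$ and $L=\log(N/\varepsilon)$.

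2. Put $\phi(z)=I-\sum_{j\ge1}\phi_jz^j$ and $\psi(z)=\phi(z)^{-1}=\sum_{j\ge0}\psi_jz^j$, with $\psi_j=0$ for $j<0$. Let
$$\beta^2=\sum_{j>p}\|\phi_j\|_F^2,\qquad D=\sum_{j\ge1}\min(j,p)\|\psi_j\|_F^2 .$$

3. Put $S=\sum_{t=1}^Nv_tv_t^T$ and $V=\lambda_{\min}(S)$. Let $G$ have blocks $G_{ik}=\sum_j\psi_{j-i}S\psi_{j-k}^T$, $1\le i,k\le p$. For $d=1$ we have $G=V\Gamma$, where $\Gamma$ is the autocovariance matrix under unit variance white noise.

4. Fix an integer $\ell$ with $p\le\ell\le N$. Cut $T=\{1-2\ell,\dots,N\}$ into consecutive segments $I_k$ of length $\ell$; the last may be shorter. With $(\mathcal F_t)$ the filtration of the noise, put
$$w_t^2=\|v_t\|^2+\mathbb E(\|v_t\|^2\mid\mathcal F_{t-1})+\frac1N,$$
$$W=\sum_{t\in T}w_t^4,\qquad U^2=\sum_k\Big(\sum_{t\in I_k}w_t^2\Big)^2,\qquad \nu=\frac{\sqrt W}{V},\qquad\rho=\frac UV .$$

**Remark 2.2.** The ratios $\nu$ and $\rho$ measure how strongly the energy concentrates on single samples and on segments. Always $N^{-1/2}\le\nu\le\rho$. For $2<q\le4$, put $\gamma=1-2/q$ and $\mu=N^{-1}\sum_Tw_t^q$. Hölder's inequality on each segment, together with $4/q\ge1$, gives
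$$\nu\le N^{-\gamma}\mu^{2/q}\,\frac NV,\qquad \rho\le\Big(\frac\ell N\Big)^{\gamma}\mu^{2/q}\,\frac NV .\tag{1}$$

## 3. Main Result

We use three assumptions.

**A1:** $v_t$ is $\mathcal F_t$-measurable, $\mathbb E(v_t\mid\mathcal F_{t-1})=0$ and $\mathbb E\|v_t\|^2\le1$.

**A2:** $\sum\|\phi_j\|<\infty$, and $\|\phi(z)\|\le\kappa$, $\|\psi(z)\|\le\kappa$ for $|z|\le1$. The series is the causal solution $y_t=\sum_j\psi_jv_{t-j}$.

**A3:** $\sum_{j>\ell}\|\psi_j\|\le\varepsilon N^{-3}$.

The constant in A1 only fixes the scale, on which $\hat\theta$ does not depend. A series started from rest is included. A2 is a quantitative form of stability, and A3 says that $\ell$ covers the memory of the model.

If the true order is at most $p$, then A3 holds with $\ell=\lceil C_\kappa pL\rceil$, provided this is at most $N$. Indeed, Bernstein's inequality gives $\|\phi'(z)\|\le p\kappa|z|^{p-1}$ for $|z|\ge1$. Hence $\|\psi(z)\|\le2\kappa$ for $|z|\le R=1+1/(6\kappa^2p)$, and so $\|\psi_j\|\le2\kappa R^{-j}$.

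**Theorem 3.1 (Main Theorem).** *Assume A1–A3, and fix a set $\mathcal U$ of at most $dN$ unit vectors in $\mathbb R^{dp}$. There is a constant $C=C(d,\kappa)$ such that the following holds with probability at least $1-\varepsilon$. If*
$$V\ge1,\qquad\|S\|\le\kappa V,\qquad CL^5\rho\le1,\tag{2}$$
*then $A$ has full column rank and, for all $u\in\mathcal U$,*
$$\|G^{-1/2}A^TAG^{-1/2}-I\|\le CL^5\rho,\tag{3}$$
$$|u^TG^{-1}A^T\boldsymbol v|\le CL\nu,\tag{4}$$
$$\big|u^T\big(\hat\theta-\theta_0-G^{-1}A^T\boldsymbol v\big)\big|\le C\big(L^6\sqrt{1+D}\,\rho\nu+\beta\big).\tag{5}$$
*In particular, taking the coordinate vectors, $\|\hat\theta-\theta_0\|_\infty\le 2C\big(L\nu+L^6\sqrt D\,\rho\nu+\beta\big)$.*

### 3.1 Discussion

For $d=1$ the middle condition in (2) is automatic. With four moments and $V$ of order $N$, (1) shows that $\nu$ is of order $N^{-1/2}$ and $\rho$ is of order $\sqrt{\ell/N}$. The quantity $D$ is bounded for a fixed ARMA model and is always $O(p)$.

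**Corollary 3.2 (A few moments).** *Fix a model that satisfies A2 and $\|\psi_j\|=O(j^{-5})$, for example a causal and invertible ARMA model. Let the noise be an MDS, which may depend on $N$, with $\sup_{N,t}\mathbb E\|v_t\|^q<\infty$ for some $2<q\le4$, and with $N/V=O_P(1)$. Put $\gamma=1-2/q$. Suppose that $p\to\infty$, $p(\log N)^{6/\gamma}=o(N)$ and $\beta=o(N^{-\gamma})$. Then*
$$\|\hat\theta-\theta_0-G^{-1}A^T\boldsymbol v\|_\infty=o_P(N^{-\gamma}),\qquad\|\hat\theta-\theta_0\|_\infty=O_P(N^{-\gamma}\log N).$$
*For $d=1$, the factor $\log N$ can be replaced by $\sqrt{\log p}$. If $d=1$, $q=4$ and the noise is one stationary ergodic sequence, then for each fixed $i$*
$$\sqrt N(\hat\theta_i-\phi_i)\Rightarrow\mathcal N\Big(0,\frac{\mathbb E\,v_0^2\zeta_0^2}{(\mathbb E\,v_0^2)^2}\Big),\qquad\zeta_t=v_{t-i}-\sum_{j=1}^{i-1}\phi_jv_{t-i+j}.$$

**Corollary 3.3 (Sub-Gaussian noise).** *Let $d=1$, assume A2, and let the true order be at most $p$. Suppose that $\mathbb E(e^{sv_t}\mid\mathcal F_{t-1})\le e^{s^2\delta^2/2}$ for all $s$ and $t$. Let $r,\sigma>0$, $0<\eta<1$ and $g=\max_i(\Gamma^{-1})_{ii}$. There is $C=C(\kappa,\delta/\sigma,\eta)$ such that, if*
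$$N\ge\max\Big\{(1+\eta)\frac{2g\delta^2}{\sigma^2r^2}\log\frac{4p}\varepsilon,\ \ CL^{13}\Big(p+\frac{\sqrt{p(1+D)}}r\Big)\Big\},$$
*then $\mathbb P(\|\hat\theta-\theta_0\|_\infty>r,\ V\ge\sigma^2N)\le\varepsilon$.*

The proofs rest on two auxiliary lemmas. The first is a self-normalized bound for multilinear forms.

**Lemma 3.4.** *Assume A1. Let*
$$F=\sum_{t_1<\dots<t_k}c(t_1,\dots,t_k)\,v_{t_1,n_1}\cdots v_{t_k,n_k},$$
*with times in $T$, deterministic coefficients and fixed coordinates $n_1,\dots,n_k$. Put $[F]=\sum c^2\,w_{t_1}^2\cdots w_{t_k}^2$. If $B\ge1$ and $\lambda\ge k\log(2NB)$, then*
$$\mathbb P\big(\max_Tw_t^2\le B,\ F^2>(6\lambda)^k[F]\big)\le(3N)^ke^{-\lambda}.$$

*Proof.* Write $F=\sum_tR_tv_{t,n_k}$, where $R_t$ is an $\mathcal F_{t-1}$-measurable form of degree $k-1$. Put $Q=\sum_tR_t^2w_t^2$. As in [17], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give
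$$\mathbb E\exp(sF-s^2Q/2)\le1\qquad(s\in\mathbb R).\tag{6}$$
Following [18], integrate over $s\sim\mathcal N(0,1/Q_0)$ for a constant $Q_0>0$. Markov's inequality shows that, with probability at least $1-e^{-\lambda}$,
$$F^2\le(Q_0+Q)\big(2\lambda+\log(1+Q/Q_0)\big).\tag{7}$$

Forms with zero coefficients need no bound. For the others take $Q_0=(6\lambda)^{k-1}N^{-k}\sum c^2$. Impose (7) on $F$, on all the $R_t$, and recursively on their subforms, each with its own degree and coefficients. This involves at most $(3N)^k$ forms.

Now argue by induction on the degree; degree zero is trivial. The induction hypothesis gives $Q\le(6\lambda)^{k-1}[F]$. Since $1/N\le w_t^2\le B$, we also have $Q_0\le(6\lambda)^{k-1}[F]$ and $Q/Q_0\le(NB)^k$. Hence (7) gives $F^2\le2(6\lambda)^{k-1}[F]\cdot3\lambda$. ∎

The second lemma is the main estimate. Let $Z$ be the matrix with rows $(v_t^T,v_{t-1}^T,\dots,v_{t-2\ell}^T)$, $1\le t\le N$. Its columns form blocks indexed by the lags $0,\dots,2\ell$. Put
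$$E=Z^TZ-I\otimes S,\qquad M=\lceil\log_2N\rceil,$$
and let $P_0$ be the coordinate projection onto blocks $1,\dots,p$.

**Lemma 3.5.** *Assume A1. Fix a set $\mathcal B$ of at most $4dN$ vectors that vanish on block $0$. There is $C=C(d)$ such that, with probability at least $1-\varepsilon$, we have $\|E\|\le CL^5U$ and*
$$|b^T(EP_0)^{m-1}E\iota|\le CL\sqrt W\,(CL^5U)^{m-1}\|b\|\,\|\iota\|$$
*for all $b\in\mathcal B$, all $\iota$ supported on block $0$, and $1\le m\le M$.*

*Proof.* Let $X=b^T(E\Pi)^{m-1}E\iota$, where $m\le M$, $\|b\|\le1$ and $\iota$ is a coordinate vector in block $j$. We prove two bounds.

(a) If $\Pi=I$ and $b$ is a coordinate vector, then $|X|\le(Cm^4L)^mU^m$.

(b) If $\Pi=P_0$, $j=0$ and $b$ is a normalized element of $\mathcal B$, then $|X|\le(Cm^4L)^m\sqrt W\,U^{m-1}$.

The first claim of the lemma follows from (a), since $\|E\|^M=\|E^M\|$ is at most $3dN$ times the largest entry of $E^M$ in absolute value. The second follows from (b), since $m^4\le16^m$ and $m\le CL$.

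*Step 1: expansion.* Fix which coordinate is used inside each block. This splits $X$ into at most $d^m$ parts, and we suppress these coordinates in the notation. Then $b=(b_i)$ is a scalar sequence, which we extend by zero to $\mathbb Z$. Each part is a sum of products
$$b_{i_0}E_{i_0i_1}\cdots E_{i_{m-1}i_m},\qquad i_m=j .$$
Let $\Lambda$ be the set of positions $a$ with $i_{a-1}=i_a$.

For $a\in\Lambda$, the subtraction of $S$ leaves only boundary terms. The factor is a signed sum of products of two coordinates of $v_{s_a}$, where $s_a$ ranges over a subset of $T_0=[1-2\ell,0]\cup[N-2\ell+1,N]$. This set meets at most five segments, so $\sum_{T_0}w_s^2\le5U$.

For $a\notin\Lambda$, the factor is the sum over $1\le t\le N$ of $v_{s_a}v_{s'_a}$, where $s_a=t-i_{a-1}$ and $s'_a=t-i_a$. Thus $1\le|s'_a-s_a|\le2\ell$, and
$$i_0=j+\sum_{a\notin\Lambda}(s'_a-s_a).\tag{8}$$
The set $\Lambda$ and the times determine all the lags. So, given $\Lambda$, each choice of times occurs once, with a deterministic coefficient of modulus at most $|b_{i_0}|$.

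*Step 2: patterns.* Group the terms by $\Lambda$ and by the relative order, including ties, of the times $s_a,s'_a$, $a\notin\Lambda$. There are at most $2^m(2m)^{2m}$ groups.

Each group defines a directed multigraph without loops. Its vertices $x$ are the classes of equal times, with values $t_x$. It has an edge from $s_a$ to $s_a'$ for each $a\notin\Lambda$. Let $c_x$ be the in-degree of $x$ minus its out-degree. Then (8) reads $i_0=j+\sum_xc_xt_x$. Call vertices of degree one *leaves*, and all others *inner*.

Fix the times $s_a$, $a\in\Lambda$, and the times of the inner vertices. Take the corresponding noise factors outside the sum and bound them by powers of $w$. What remains is a form in the leaves of the type in Lemma 3.4, of degree at most $2m$.

Put $B=18N/\varepsilon$. By Markov's inequality, $\max_Tw_t^2\le B$ with probability at least $1-\varepsilon/2$. For each $m$, the number of forms that arise is at most $N^{Cm}$. Take $\lambda=C'mL$ with $C'$ large. Then, with probability at least $1-\varepsilon$, the bound of Lemma 3.4 holds for all these forms and all $m\le M$.

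On this event a group contributes at most $(6\lambda)^m(5U)^{|\Lambda|}\,\Xi$, where
$$\Xi=\sum_{\text{inner times}}\ \prod_{x\text{ inner}}w_{t_x}^{\deg x}\Big(\sum_{\text{leaf times}}b_{i_0}^2\prod_{x\text{ leaf}}w_{t_x}^2\Big)^{1/2}.$$
In these sums we keep only the constraint that adjacent vertices are at most $2\ell$ apart. The rest of the proof is deterministic.

*Step 3: proof of (a).* Let $J_k$ be the union of the segments $I_{k'}$ with $|k'-k|\le2m$. Put
$$h_k=\sum_{J_k}w_t^2,\qquad f_k=\Big(\sum_{J_k}w_t^4\Big)^{1/2}.$$
Then $\sum_k h_k^2\le(5mU)^2$ and $\sum_k f_k^2\le5mW$.

Replace $|b_{i_0}|$ by $1$. Then $\Xi$ factorizes over the connected components of the graph. A component with one edge gives at most $(\sum_k h_k^2)^{1/2}\le5mU$.

A component with $n\ge2$ edges has an inner vertex. If its time lies in $I_k$, then all times of the component lie in $J_k$. An inner vertex $x$ contributes $\sum_{J_k}w_t^{\deg x}\le h_k^{\deg x/2}$, and a leaf contributes $h_k^{1/2}$. The degrees sum to $2n$, so the component gives at most $\sum_kh_k^n\le(5mU)^n$.

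Hence $\Xi\le(5mU)^{m-|\Lambda|}$. Summing over the groups proves (a).

*Step 4: proof of (b).* Now $j=0$ and $b_0=0$. It suffices to replace one factor $5mU$ in Step 3 by $\sqrt{5mW}$. For $n\ge2$, the Cauchy–Schwarz inequality gives
$$\sum_kf_kh_k^{n-1}\le\sqrt{5mW}\,(5mU)^{n-1}.$$
So it is enough to replace one factor $h_k$ by $f_k$ in one component. There are three cases.

*Some vertex $x$ has degree at least three.* By Cauchy–Schwarz, $\sum_{J_k}w_t^3\le f_kh_k^{1/2}$. Therefore $\sum_{J_k}w_t^{\deg x}\le f_kh_k^{\deg x/2-1}$, as required.

*All degrees are at most two, and there is a leaf.* Then some component is a path. Let $s,t$ be the times of its two leaves. With all other times fixed, $i_0=c\pm s\pm t$ for a constant $c$. Applying Cauchy–Schwarz for each value of $i_0$ gives
$$\sum_{s,t\in J_k}b_{c\pm s\pm t}^2\,w_s^2w_t^2\le\|b\|^2f_k^2 .$$
This holds uniformly in the other times. So these two leaves contribute $f_k$ in place of $h_k$. If the path is a single edge, the same inequality with $s,t\in T$ gives $\sqrt W$ directly.

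*There is no leaf and every vertex has degree two.* This includes the empty graph. If every $c_x$ is zero, then $i_0=0$ and the group vanishes. Otherwise some $c_x=\pm2$. Summing first over the time of that vertex gives
$$\sum_{t\in J_k}|b_{c\pm2t}|\,w_t^2\le\|b\|f_k,$$
uniformly in the other times. This again replaces $h_k$ by $f_k$, and proves (b). ∎

### 3.2 Proof of the Main Theorem

Constants depend only on $d$ and $\kappa$, and $O(\cdot)$ refers to the Euclidean or spectral norm. Since $\rho\ge N^{-1/2}$, condition (2) allows us to assume that $N$ is large. We also use $1/N\le\rho\nu$.

*Step 1: change of basis.* Choose an $N^{-2}$-net of $\{\Sigma:I\preceq\Sigma\preceq\kappa I\}$ with at most $N^C$ points. For $d=1$ the single point $\Sigma=1$ is enough.

For each $\Sigma$ in the net, form $Z$ and $E$ from the noise $\Sigma^{-1/2}v_t$. This noise satisfies A1, and its values of $W$ and $U$ are no larger than those of $v_t$. Let $\iota$ equal $\Sigma^{1/2}e_1$ on block $0$ and zero elsewhere, so that $\boldsymbol v=Z\iota$.

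Put $\bar\psi(z)=\sum_{j\le\ell}\psi_jz^j$ and $\bar y_t=\sum_{j\le\ell}\psi_jv_{t-j}$. For $0\le k\le2\ell$ and $1\le i\le p$, let $\Psi$ have the block $\Psi_{ki}=\Sigma^{1/2}\psi_{k-i}^T$ if $0\le k-i\le\ell$, and a zero block otherwise. Then $Z\Psi$ is the design matrix of $\bar y$, and $\Psi^T\iota=0$. By Parseval's identity, A2 and A3, the singular values of $\Psi$ lie between two positive constants. Put
$$\Psi^+=(\Psi^T\Psi)^{-1}\Psi^T,\qquad P=\Psi\Psi^+,\qquad\Delta=P-P_0 .$$
The orthogonal projections $P$ and $P_0$ have the same rank, so
$$\|\Delta\|_F^2=2\|(I-P_0)P\|_F^2\le C\|(I-P_0)\Psi\|_F^2\le C\sum_{i=1}^p\sum_{j>p-i}\|\psi_j\|_F^2=CD .\tag{9}$$

Let $\mathcal B$ consist of the rows of $\Delta$ and the vectors $(\Psi^+)^Tu$, $u\in\mathcal U$. They are deterministic and vanish on block $0$. Apply Lemma 3.5 at every net point, with total failure probability $\varepsilon/2$. This changes $L$ by at most a constant factor. By A3 and Chebyshev's inequality, with probability at least $1-\varepsilon/2$ we also have
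$$\max_{-p<t\le N}\|y_t-\bar y_t\|\le N^{-2}.\tag{10}$$

Work on the intersection of these events, assume (2), and take the net point nearest to $S/V$. Put
$$H=E/V,\qquad z_m=(HP_0)^{m-1}H\iota,\qquad\varrho=C_1L^5\rho .$$
If $C_1$ is large enough, then $\|H\|\le\varrho/2$ and
$$|b^Tz_m|\le CL\nu\varrho^{m-1}\|b\|\qquad(b\in\mathcal B,\ m\ge1).\tag{11}$$
For $m\le M$ this is Lemma 3.5. For $m>M$ it follows from $\|z_m\|\le C2^{-m}\varrho^m\le C\varrho^{m}/N$. We choose the constant in (2) so that $\varrho\le1/2$.

*Step 2: removal of the truncation.* We have $Z^TZ/V=I+H+O(N^{-2})$, and (10) gives $A=Z\Psi+O(1/N)$. Since $V\ge1$,
$$\frac{A^TA}V=\Psi^T(I+H)\Psi+O(1/N),\qquad\frac{A^T\boldsymbol v}V=\Psi^TH\iota+O(1/N).$$
Comparing Toeplitz symbols gives $G/V=\Psi^T\Psi+O(1/N)$. This proves (3) and the rank statement. It also gives
$$G^{-1}A^T\boldsymbol v=\Psi^+z_1+O(1/N),\tag{12}$$
so (4) follows from (11).

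Let $\phi_{\le p}(z)=I-\sum_{j\le p}\phi_jz^j$. The polynomial $\phi_{\le p}\bar\psi-I$ has degree at most $2\ell$. Its coefficients have Euclidean norm $O(\beta+N^{-3})$, because $\phi_{\le p}\psi-I=(\sum_{j>p}\phi_jz^j)\psi$. Together with (10) and $\|Z\|\le2\sqrt V$, this gives
$$\|\boldsymbol x-A\theta_0-\boldsymbol v\|\le C\sqrt V(\beta+1/N).$$
Therefore
$$\hat\theta-\theta_0=\big(\Psi^T(I+H)\Psi\big)^{-1}\Psi^TH\iota+O(\beta+1/N).$$
Expanding the inverse in a Neumann series,
$$\hat\theta-\theta_0=\sum_{m\ge1}(-1)^{m-1}\Psi^+z'_m+O(\beta+1/N),\qquad z'_m=(HP)^{m-1}H\iota .\tag{13}$$

*Step 3: comparison with white noise.* We have $z_1'=z_1$ and
$$z'_m-z_m=HP(z'_{m-1}-z_{m-1})+H\Delta z_{m-1}.$$
Apply (11) to the rows of $\Delta$, sum the squares, and use (9). This gives $\|\Delta z_m\|\le CL\nu\sqrt D\,\varrho^{m-1}$. By induction,
$$\|z'_m-z_m\|\le C(m-1)L\nu\sqrt D\,\varrho^{m-1}.$$
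Also $|u^T\Psi^+z_m|\le CL\nu\varrho^{m-1}$ by (11). So the terms $m\ge2$ of (13) contribute at most $CL\nu\varrho\sqrt{1+D}$ in the direction $u$. With (12), this proves (5). ∎

### 3.3 Proofs of the Corollaries

*Proof of Corollary 3.2.* Rescale so that A1 holds. Take $\varepsilon=N^{-1/10}$ and $\ell=\max(p,\lceil N^{4/5}\rceil)$. Then A3 holds for large $N$, and $D=O(1)$.

By Jensen's and Markov's inequalities, $\mu=O_P(1)$ in (1). Hence $\nu=O_P(N^{-\gamma})$ and $L^6\rho=o_P(1)$. Moreover $\|S\|/V=O_P(1)$. After enlarging $\kappa$, condition (2) therefore holds with probability as close to one as we wish. The first two claims follow from (4) and (5).

Let $d=1$. By (12), the $i$-th entry of $G^{-1}A^T\boldsymbol v$ is $X_i/V+O_P(1/N)$, uniformly in $i$, where
$$X_i=\sum_{t=1}^Nv_t\sum_kb^i_kv_{t-k},\qquad b^i=\Psi(\Psi^T\Psi)^{-1}e_i .$$

We first show that $\max_i\|b^i\|_1=O(1)$. Let $\Gamma'$ be the $p\times p$ autocovariance matrix of the model $\phi_{\le p}$, which is stable for large $p$. The Gohberg–Semencul formula [19] states that $\Gamma'^{-1}=T_1T_1^T-T_2T_2^T$. Here $T_1$ and $T_2$ are lower triangular Toeplitz matrices with first columns $(1,-\phi_1,\dots,-\phi_{p-1})$ and $(\phi_p,\dots,\phi_1)$. So $\Gamma'^{-1}$ is bounded as an operator on $\ell_1$. Both $\bar\psi$ and $1/\phi_{\le p}$ converge to $\psi$ in the Wiener algebra. Thus $\Psi^T\Psi-\Gamma'\to0$ in that operator norm, and the bound on $b^i$ follows.

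By Hölder's and Young's inequalities, the quantity $Q$ in (6) for $X_i$ is at most $\|b^i\|_1^2W$. Also $W=O_P(N^{4/q})$. Inequality (6) and a union bound give $\max_i|X_i|=O_P(N^{2/q}\sqrt{\log p})$, which is the third claim.

For the normal limit, fix $i$ and let $b^*(z)=z^i-\sum_{j=1}^{i-1}\phi_jz^{i-j}$. The identity $\phi\psi=1$ gives $\Psi^Tb^*=e_i$, so $b^i=Pb^*$. Let $\alpha$ be the truncation of $\phi b^*$ to degree $p$. Then $\bar\psi\alpha$ lies in the range of $\Psi$ and tends to $b^*$ in $\ell_2$. Hence $\|b^i-b^*\|\to0$.

Orthogonality, Cauchy–Schwarz and Burkholder's inequality now give
$$\mathbb E\Big(X_i-\sum_{t=1}^Nv_t\zeta_t\Big)^2\le CN\|b^i-b^*\|^2=o(N).$$
The sequence $v_t\zeta_t$ is a square-integrable stationary ergodic MDS, so its normalized sums are asymptotically normal [20]. Finally $V/N\to\mathbb Ev_0^2$. ∎

*Proof of Corollary 3.3.* Rescale so that $\delta=1$, and take $\ell$ of order $pL$. With probability at least $1-\varepsilon/4$, we have $\max_Tw_t^2\le CL$. If also $V\ge\sigma^2N$, then $\nu\le CL/\sqrt N$ and $\rho\le CL^{3/2}\sqrt{p/N}$.

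Apply Theorem 3.1 with $\varepsilon/4$, and put $\eta'=\eta/8$. The second condition on $N$ ensures (2). It also makes the right side of (3) at most $\eta'$, and that of (5) at most $\eta'r$.

Put $X_i=e_i^T\Gamma^{-1}A^T\boldsymbol v$ and $Q_i=\|A\Gamma^{-1}e_i\|^2$. By (3), $Q_i\le(1+\eta')gV$. An error above $r$ forces $|X_i|>(1-\eta')rV$ for some $i$.

Sub-Gaussianity gives $\mathbb E\exp(\pm sX_i-s^2Q_i/2)\le1$. Take $s=(1-\eta')r/((1+\eta')g)$. The remaining probability is then at most
$$2p\exp\Big(-\frac{(1-\eta')^2r^2\sigma^2N}{2(1+\eta')g}\Big)\le\frac\varepsilon2 .\qquad∎$$

## 4. Examples

We test the two stochastic terms of the bound on scalar models. The first example shows that the exponent in Corollary 3.2 is exact, so least squares needs four moments for the rate $N^{-1/2}$. It is an elementary form of the effect found in [15].

**Proposition 4.1.** *Let $\phi_j=0$ for all $j$, and let $2<q<4$. There is an MDS, depending on $N$, with $\mathbb E|v_t|^q\le4$ and $V/N\to1$, such that $N^\gamma|\hat\theta_1|\to1$ in probability for every sequence $p$ allowed in Corollary 3.2.*

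*Proof.* Take independent fair signs. Multiply those at times $\tau$ and $\tau+1$ by $N^{1/q}$, where $\tau$ is independent of the signs and uniform on $\{1,\dots,N-1\}$. Then $G=VI$ and $\sum_t v_tv_{t-1}=\pm N^{2/q}+O_P(\sqrt N)$. Apply Corollary 3.2. ∎

The second example is a seasonal model. Here $D=p/3$, and the term $L^6\sqrt D\,\rho\nu$ is $p/N$ up to logarithms. The fixed-order bias formula of [14] suggests that this order is attained. We prove it for growing $p$.

**Proposition 4.2.** *Let $y_t=\frac12y_{t-p}+v_t$ with independent standard Gaussian noise. If $p/\sqrt N\to\infty$ and $p\log^{22}N=o(N)$, then*
$$\liminf_{N\to\infty}\mathbb P\Big(\big|\hat\theta_p-\tfrac12\big|\ge\frac p{8N}\Big)>0 .$$

*Proof.* Here $G=\frac43VI$ and $V/N\to1$. Put $R=G^{-1}A^TA-I$ and $s=G^{-1}A^T\boldsymbol v$, so that $\hat\theta-\theta_0=(I+R)^{-1}s$.

Second moments give $s_p=O_P(N^{-1/2})$ and $\|s\|=O_P(\sqrt{p/N})$. Use (1) and (3) with $\varepsilon=1/N$ and $\ell$ of order $p\log N$. They give $\|R\|^2=O_P(pN^{-1}\log^{11}N)$. Hence
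$$\hat\theta_p-\tfrac12=-\frac{9Y}{16V^2}+o_P(p/N),\qquad Y=\sum_{i=1}^p(A^TA-G)_{pi}(A^T\boldsymbol v)_i .$$

By Wick's formula, $\mathbb E[V(A^T\boldsymbol v)_p]=0$. Every pairing in $\mathbb E[y_{n-p}y_{n-i}y_{t-i}v_t]$ is nonnegative. For $t=n-p$, one of them equals $\mathbb E[y_tv_t]\,\mathbb E[y_{n-i}y_{n-i-p}]=\frac23$. Thus $\mathbb EY\ge\frac23p(N-p)$.

Since $Y$ is a Gaussian polynomial of degree four, hypercontractivity gives $\|Y\|_4\le9\|Y\|_2$ [21]. By the Paley–Zygmund inequality, $|Y|\ge\frac12\|Y\|_2\ge\frac13p(N-p)$ with probability at least $\frac9{16}9^{-4}$. ∎

For $p=\lfloor N^{3/4}\rfloor$ and $r=p/(9N)$, the number of samples exceeds $r^{-2}+p$ by a power of $N$. Yet the error exceeds $r$ with probability bounded away from zero. The sample size of [1] therefore cannot hold for all models satisfying A2, and the additional term in Corollary 3.3 is needed.

## 5. Concluding remarks

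We bounded the coefficient errors of least squares in stable autoregressions of fixed dimension, under any martingale difference noise of bounded variance. The noise enters through the size and the concentration of its energy. For a fixed ARMA model with nondegenerate noise, four moments give the rate $N^{-1/2}$, up to a logarithm, for nearly linear orders. This confirms, for autoregressions, the suggestion in [1] that a few moments can replace sub-Gaussianity.

The powers of $L$ are not optimized. The ratios $\nu$ and $\rho$ involve the unobserved noise, so a numerical confidence band requires bounds on them, such as (1). Unit roots and a growing number of series are not covered.
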